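# Inverting a Global Biased Optimiser: How Many Least-Squares Clients Do Averaged Models Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Federated Global Biased Optimiser (FedGBO) algorithm, the server needs only the average of the client models. An inverse step recovers from this average the gradient that drives the optimiser. We ask what else can be recovered. We study $n$ least-squares clients with positive definite Hessians in dimension $d$, under full participation, $K$ full-batch local steps and exact arithmetic. With momentum, the global models never determine the clients once $n\ge2$. With RMSProp, the global models of one honest run determine every client's objective up to relabelling, for almost all data, as long as $n$ is below a threshold. For each fixed $K\ge3$ we prove matching bounds $(1+o(1))\,d^{K-1}/(K-1)!$ on this threshold as $d\to\infty$. For a server that chooses its common broadcast, we also give an explicit reconstruction of up to $d\lfloor (K-1)/2\rfloor$ generic clients, which tolerates minibatches and hidden client sampling.

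## 1 Introduction

Federated Learning (FL) keeps training data on client devices [2]. Since individual uploads can still expose that data, FL is often combined with secure aggregation [3], which reveals only their average.

FedGBO, proposed by Mills et al. [1], suits this arrangement. Clients download a model and optimiser statistics, hold the statistics fixed for $K$ local steps, and upload only the model. The server inverts the change in the averaged model to obtain a biased gradient, which updates the statistics. Three features appear to protect the clients:

- **No extra upload:** the server receives one averaged model per round, as in FedAvg.
- **A common broadcast:** no client is sent different values from the others.
- **An auditable optimiser:** anyone who sees the global models can repeat the inverse step and check the statistics.

We show that these features do not stop the average from determining its summands. For least squares, $K$ steps with a frozen RMSProp preconditioner evaluate a polynomial in $d$ separate learning rates. Its coefficients are high-order moments of the client population. The optimiser changes these learning rates by itself, and it changes them enough to interpolate the polynomial.

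**Table 1.** Number of generic clients that the global models can determine, in the setting of Section 3. In the last row $K$ is fixed and $d\to\infty$.

| Algorithm | Clients |
|---|---|
| FedAvg [2], AdaptiveFedOpt [4] or FedGBO with momentum (SGDm), constant client learning rate | at most $1$ |
| The same, with any scalar learning rate in each round | at most $K$ |
| FedGBO with RMSProp, $K\le2$ | at most $2$ |
| FedGBO with RMSProp, $K\ge3$ | $(1+o(1))\,d^{K-1}/(K-1)!$ |

Our contributions are:

1. We locate the threshold in Table 1, including its leading constant, for every fixed $K\ge3$.
2. We show that passively observing one run attains it. At the threshold, and for almost every initial optimiser state, the number of rounds we use is optimal within a factor $2+o(1)$.
3. We give a reconstruction algorithm for an active server and smaller populations. It uses only linear algebra and allows any number of samples per client.

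Section 2 reviews related work and Section 3 derives the polynomial. Section 4 states the threshold, Section 5 presents the algorithm, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

For least squares, an eavesdropper who sees a client's own full-batch updates can recover its optimal model from $d+1$ messages [6], [7]. Secure aggregation hides those messages. Attacks on aggregation have used inconsistent broadcasts [8], modified architectures [9], or participation that varies between rounds [10], [11]. Our main theorem uses none of these.

The closest threat model is that of SRATTA [12], which passively observes aggregated FedAvg models under full participation. It uses a fully connected ReLU layer and a data prior to recover some samples and group them by client. Tensor decomposition has also been used to reconstruct samples from a network's gradient [13]. We know of no earlier work that obtains a population threshold from a shared preconditioner. Frozen optimiser statistics also appear in Mime [5], where they are computed from separately uploaded gradients.

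Our algebraic tools come from the theory of secant varieties. Massarenti and Mella [15] reduce uniqueness of decompositions to independence of tangent spaces. Blomenhofer and Casarotti [14], extending arguments of Ådlandsvik and Nenashev, prove such independence through a stationarity lemma, which we adapt as Lemma 2. Their bound is vacuous for our problem when $K=3$, and Appendix B handles that case with a further Fourier and second-moment argument. The linear algebra in Section 5 is that of Ho–Kalman realisation [16] and Jennrich's algorithm [17].

## 3 FedGBO as a Polynomial Oracle

### 3.1 Setting

**Assumption 1** (Least squares). *Client $i\in\{1,\dots,n\}$ has objective $f_i(x)=\frac12x^\top A_ix-c_i^\top x$ on $\mathbb R^d$, with $A_i$ symmetric positive definite.*

**Assumption 2** (Deterministic rounds). *Every client takes part in every round and performs $K$ full-batch steps. The models are averaged with equal weights.*

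**Assumption 3** (Observer). *The observer knows $n$, the hyperparameters and the initial state, and sees the global models $x_t$ exactly.*

Write $\theta_i=(A_i,c_i)$ and call $\theta=(\theta_1,\dots,\theta_n)$ a *population*. Each client has $\ell=d(d+3)/2$ parameters.

Fix $\eta,\epsilon>0$, $\beta\in(0,1)$ and $v_0\in[0,\infty)^d$. With vector operations taken coordinatewise, set $p_t=\eta/(\sqrt{v_t}+\epsilon)$ and $P_t=\operatorname{diag}(p_t)$. A round of FedGBO with RMSProp is

$$y^i_0=x_t,\qquad y^i_{k+1}=y^i_k-P_t(A_iy^i_k-c_i),\qquad x_{t+1}=\frac1n\sum_i y^i_K, \tag{1}$$

$$\tilde g_t=\frac1K P_t^{-1}(x_t-x_{t+1}),\qquad v_{t+1}=\beta v_t+(1-\beta)\tilde g_t^{\,2}. \tag{2}$$

Here (2) contains the inverse and tracking steps. We include the usual RMSProp square, which is not printed in Table 2 of [1].

A population is *determined in $T$ rounds* if every population of $n$ clients that produces the same $x_1,\dots,x_T$ is a reordering of it. It is *undetermined* if infinitely many populations produce the same infinite sequence. "Almost every" refers to Lebesgue measure.

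### 3.2 The Round Polynomial

Each local step multiplies the gradient of client $i$ by $I-A_iP_t$. Averaging over steps and clients, and using $\sum_{k<K}\binom kr=\binom K{r+1}$, gives $\tilde g_t=G_\theta(x_t,p_t)$, where

$$G_\theta(x,p)=\frac1{nK}\sum_{r=0}^{K-1}(-1)^r\binom K{r+1}\sum_{i=1}^n(A_iP)^r(A_ix-c_i),\qquad P=\operatorname{diag}(p). \tag{3}$$

Each component of $G_\theta$ lies in the space $\mathcal V$ of polynomials of degree at most $1$ in $x$ and at most $K-1$ in $p$. Put

$$M=\binom{d+K-1}{K-1},\qquad N=\dim\mathcal V=(d+1)M.$$

By (2), the observer can compute every $p_t$ and $\tilde g_t$ from the global models. Each round therefore supplies one evaluation of $G_\theta$. We must show that these evaluations determine $G_\theta$, and that $G_\theta$ determines $\theta$.

## 4 Identifiability Analysis

**Theorem 1** (One honest run determines all clients). *Let $K\ge3$ and $d\ge K+2$. There is an integer $n_0=n_0(d,K)$ satisfying*

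$$n_0\ge\binom{d-2}{K-1}-\frac{d^2}4,\qquad n_0=(1+o(1))\frac{d^{K-1}}{(K-1)!}\quad(K\text{ fixed},\ d\to\infty),$$

*for which the following holds for (1)–(2) under Assumptions 1–3. For all $\eta,\epsilon,\beta,v_0$ there is a finite $t_0$ such that, for every $x_0$ and every $2\le n\le n_0$, almost every population is determined in $t_0+N$ rounds. For almost every $v_0$ one can take $t_0=0$.*

**Theorem 2** (Limits). *Let Assumptions 1–3 hold.*

*(a) For FedGBO with RMSProp, every population with $n>M$ is undetermined.*

*(b) For FedGBO with RMSProp, $K\le2$ and $n\ge3$, every population whose clients are not all equal is undetermined.*

*(c) For FedAvg, AdaptiveFedOpt and FedGBO with SGDm, using a constant client learning rate, every population with $n\ge2$ is undetermined. If the scalar rate varies between rounds, the same holds for $n>K$.*

*(d) If FedGBO with RMSProp determines almost every population in $T$ rounds, then $T\ge n(d+3)/2$.*

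The count $N$ grows rapidly with $K$. Local uniqueness needs only as many rounds as there are unknowns.

**Corollary 1** (Local uniqueness). *In the setting of Theorem 1, for almost every $(\theta,x_0,v_0)$, the population $\theta$ is isolated among those producing the same $x_1,\dots,x_{n\ell}$.*

- **Sharpness:** For fixed $K\ge3$ we have $n_0/M\to1$. At $n=n_0$, Theorem 2(d) requires $(1-o(1))N/2$ rounds.
- **Effect of $K$:** The experiments in [1] use $K=10$ and $K=50$. For $K=10$ and only $d=20$ features, Theorem 1 covers every $n$ from $2$ to $48{,}520$.
- **Location of the optimiser:** AdaptiveFedOpt can also use RMSProp, but on the server, and it falls under Theorem 2(c). The leakage comes from applying the preconditioner between local gradients.
- **Precision:** Theorem 1 concerns exact information. It does not bound the numerical precision or running time of a passive attack. Likewise, being undetermined is not a privacy guarantee.

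## 5 Explicit Reconstruction

Now let the server choose $(x_t,v_t)$ freely, while sending the same values to every client and seeing only the average. It can then evaluate $G_\theta$ at any $x$ and any $p\in(0,\eta/\epsilon]^d$. With Adam it can do the same, up to a rescaling of $\eta$, by broadcasting zero momentum.

Put $h=\lfloor(K-1)/2\rfloor$. For a coordinate $j$, write $u_i=A_ie_j$ and $a_i=(A_i)_{jj}$, and define

$$B_k=\sum_i a_i^k\,u_iu_i^\top,\qquad b_k=\sum_i a_i^k\,u_i\,(c_i)_j,\qquad 0\le k\le K-2.$$

**Algorithm 1** (Column recovery). For each $j=1,\dots,d$:

1. Query $G_\theta(x,\sigma\mathbf 1+\tau e_j)$ at $d+1$ affinely independent points $x$ and on a $K\times K$ grid of small positive $(\sigma,\tau)$. Interpolate, set $\sigma=0$, and read off all $B_k$ and $b_k$.
2. Form the block matrices $H_0=(B_{k+l})_{0\le k,l<h}$ and $H_1=(B_{k+l+1})_{0\le k,l<h}$. Factor $H_0=FF^\top$, where $F$ has $n$ columns.
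3. Diagonalise $F^+H_1(F^+)^\top=Q\Lambda Q^\top$, where $F^+$ is the pseudoinverse. Set $O=FQ$, with column signs chosen to make row $j$ positive.
4. Read the $u_i$ from the first $d$ rows of $O$. Solve $Oz=(b_0;\dots;b_{h-1})$ for $z_i=(c_i)_j$.

Finally, group the recovered columns into clients by matching $(A_i)_{1j}$ with $(A_i)_{j1}$.

**Theorem 3** (Reconstruction by an active server). *Let $K\ge3$ and $n\le hd$. Let each client hold any positive number of least-squares samples, so that $A_i$ may be singular, and suppose the feature vectors have a joint density. Then, almost surely, Algorithm 1 recovers the population up to order in $K^2d(d+1)$ rounds under Assumptions 2–3.*

*Suppose instead that each round uses a hidden, uniformly random subset of clients of fixed size, and each step uses a fresh uniform minibatch. Averaging $R$ repetitions of each query then gives, for almost every fixed population, an estimate with error $O_{\mathbb P}(R^{-1/2})$.*

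## 6 Conclusion

The sequence of averages used by FedGBO's inverse step can determine the individual clients. For generic positive definite least squares with exact, deterministic rounds, RMSProp with a fixed $K\ge3$ exposes about $d^{K-1}/(K-1)!$ clients, whereas momentum does not determine even two. The precision needed by a passive observer, and the extension to non-quadratic losses, remain open.

## Appendix A: Proof of Theorems

Throughout, "generic" means outside a proper complex algebraic subset. The real points of such a subset form a null set. We use two published results.

**Poincaré's theorem** [18]. *Let an analytic map fix $0$ and have diagonal derivative there, with eigenvalues in $(0,1)$. Suppose no eigenvalue equals a monomial of degree at least $2$ in the eigenvalues. Then near $0$ the map is conjugate to its derivative by a unique analytic map tangent to the identity.*

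**The Massarenti–Mella theorem** [15, Theorem 1.5], in the affine language of [14]. *Let $X$ be an irreducible complex affine cone. Suppose that sums of $n+1$ points of $X$ fill a set of dimension $(n+1)\dim X$. Suppose also that the Gauss map $[z]\mapsto T_zX$ is generically finite. Then a generic sum of $n$ points of $X$ has only one such decomposition, up to order.*

### A.1 An Honest Run Interpolates the Polynomial

**Lemma 1** (Interpolation). *There is $t_0$, depending only on $d,K,\eta,\epsilon,\beta,v_0$, with the following property. For every $x_0$, every $n\ge2$ and almost every $\theta$, no nonzero $Q\in\mathcal V$ vanishes at all the points $(x_t,p_t)$ with $t_0\le t<t_0+N$. For almost every $v_0$ one can take $t_0=0$.*

*Proof.* Let $\Delta_t(\theta)$ be the determinant of a basis of $\mathcal V$ evaluated at rounds $t,\dots,t+N-1$.

*Step 1: reduction to one example.* For $\sigma\in\{\pm1\}^d$, let $\Omega_\sigma$ be the open set of populations with $\sigma_j\tilde g_{0,j}>0$ for all $j$. These sets cover almost every population. On each of them $v_t>0$ for $t\ge1$, so $\Delta_t$ is real analytic there.

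Each $\Omega_\sigma$ is connected. To see this, write

$$\tilde g_0=\frac1{nK}\sum_iS(A_i)(A_ix_0-c_i),\qquad S(A)=\sum_{k<K}(I-AP_0)^k.$$

Since $S(0)=KI$, the tuples $(A_i)$ for which every $S(A_i)$ is singular have codimension at least $n\ge2$. The other positive definite tuples form a connected dense open set. Over each of them, the admissible $(c_i)$ form a nonempty convex set. Thus $\Omega_\sigma$ has a connected dense subset.

It therefore suffices to find one population in each $\Omega_\sigma$ with $\Delta_t\ne0$ for all large $t$.

*Step 2: the example.* Give all clients $A=\operatorname{diag}(a_1,\dots,a_d)$ and the minimiser $x^*=x_0-\sigma$. Choose $a_j\in(0,\epsilon/\eta)$ so that $\lambda_j=(1-a_j\eta/\epsilon)^K<\sqrt\beta$ and $\log\beta,\log\lambda_1,\dots,\log\lambda_d$ are rationally independent.

The coordinates evolve separately. Drop the index $j$, and put $e=x-x^*$, $w=\sqrt v$ and $p(w)=\eta/(w+\epsilon)$. Define

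$$\rho(w)=(1-ap(w))^K\in(0,1),\qquad \gamma(w)=\frac{1-\rho(w)}{Kp(w)}\in(0,a].$$

Then $e_{t+1}=\rho(w_t)e_t$ and $\tilde g_t=\gamma(w_t)e_t$, so the example lies in $\Omega_\sigma$. As $|e_t|\le1$, the sequence $w_t$ is bounded. Hence $e_t\to0$, and then $w_t\to0$.

For $t\ge1$ put $\xi=e/w\neq0$. A round becomes

$$(w,\xi)\mapsto\big(w\,\omega,\ \rho(w)\xi/\omega\big),\qquad \omega=\sqrt{\beta+(1-\beta)\gamma(w)^2\xi^2}. \tag{4}$$

Since $\omega\ge\sqrt\beta$ and $\rho(w_t)\to\lambda<\sqrt\beta$, we also have $\xi_t\to0$.

*Step 3: linearisation.* The map (4) is analytic near $0$, with derivative $\operatorname{diag}(\sqrt\beta,\nu)$, where $\nu=\lambda/\sqrt\beta$. Poincaré's theorem gives a conjugacy $(w,\xi)=(W(s,z),\Xi(s,z))$. The map (4) commutes with $\xi\mapsto-\xi$. By uniqueness, $W$ is even in $z$ and $\Xi$ is odd in $z$.

Moreover, $W$ does depend on $z$. Otherwise the identity $W(\sqrt\beta s,\nu z)=W(s,z)\,\omega$ would make $\Xi^2$ independent of $z$, contradicting $\partial_z\Xi(0)=1$.

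For large $t$, the orbit of coordinate $j$ is $(s,z)=(s_j\beta^{t/2},\zeta_j\nu_j^t)$ for constants $s_j,\zeta_j$. Here $\zeta_j\ne0$ because $\xi_t\ne0$. Also $s_j\ne0$, since otherwise $w_{t+1}/w_t$ would tend to an integer power of $\nu_j$, whereas by (4) it tends to $\sqrt\beta$.

*Step 4: independence.* Write $Q=Q_0(p)+\sum_je_jQ_j(p)$. Substitute

$$e_j=(W_j\Xi_j)(s_js,z_j),\qquad p_j=p\big(W_j(s_js,z_j)\big)$$

to obtain a convergent power series $\hat Q(s,z_1,\dots,z_d)$.

Suppose $\hat Q=0$. Separating by parity in each $z_j$ shows that all of $Q_0,\dots,Q_d$ vanish on the image of $(s,z)\mapsto p$. The Jacobian $\partial p/\partial z$ is diagonal, and no diagonal entry is identically zero. So this image has interior, and $Q=0$. Thus $Q\mapsto\hat Q$ is injective.

Along the orbit, the monomial $s^{k_0}\prod z_j^{k_j}$ is a nonzero multiple of $\mu^t$, where $\mu=\beta^{k_0/2}\prod\nu_j^{k_j}$. These rates are distinct and accumulate only at $0$. Each nonzero $Q$ therefore has a leading rate $\mu$, with $Q(x_t,p_t)=(C+o(1))\mu^t$ and $C\ne0$.

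Gaussian elimination gives a basis of $\mathcal V$ with distinct leading rates $\mu_1,\dots,\mu_N$. In this basis, $\Delta_t/\prod_lC_l\mu_l^t$ tends to the Vandermonde determinant of the $\mu_l$, which is nonzero. The example does not depend on $n$, and changing $x_0$ only translates it. This gives $t_0$.

Finally, restart the example at a late round and translate its model to $x_0$. For the resulting population, $\Delta_0$ is an analytic function of $v_0\in(0,\infty)^d$ that is not identically zero, so it is nonzero for almost every $v_0$. For each such $v_0$, $\Delta_0$ is analytic and not identically zero on the convex set of all populations. ∎

### A.2 The Polynomial Determines the Clients

Let $L(A):\mathbb C^D\to V$ be linear maps depending polynomially on a vector $A$, with images $T_A$. Let $r_k$ be the generic dimension of $W_k=T_{A_1}+\dots+T_{A_k}$, and put $\delta_k=r_{k+1}-r_k$. Let $V_k$ be the subspace of vectors that lie in $W_k$ for generic $(A_1,\dots,A_k)$.

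**Lemma 2** (Stationarity, after [14]). *The sequence $\delta_k$ is non-increasing.*

*(a) If $\delta_k=\delta_{k+1}$, then $\dim L(B)^{-1}(V_k)=D-\delta_k$ for generic $B$, and $r_k=\dim V_k+k\delta_k$.*

*(b) Suppose $\delta_0=D$, and a group acts linearly on the parameters and irreducibly on $V$, with $gT_A=T_{gA}$. Let $m$ be the largest $k$ with $r_k=kD$. Then $\delta_{m+j}\le\max(D-1-j,0)$ for all $j\ge0$, and*

$$m\ge\frac{\dim V}{D}-\frac{D-1}2 .$$

*Proof.* For generic $B$, $\delta_k$ is the codimension of $T_B\cap W_k$ in $T_B$, so it is non-increasing.

(a) Take $k+1$ generic summands. The intersection of $T_B$ with their sum has the same dimension as its intersection with the sum of any $k$ of them. These intersections are therefore equal. Exchanging the summands one at a time shows that $T_B\cap W_k$ does not depend on the generic tuple $(A_i)$. Hence it equals $T_B\cap V_k$, which proves the first claim.

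Among $k+1$ generic spaces $T_{A_i}$, each thus meets the sum of the others inside $V_k$, and that sum contains $V_k$. Their images in $V/V_k$ are independent and have dimension $\delta_k$. This proves the second claim.

(b) If $\delta_k=\delta_{k+1}<D$, then $V_k\ne0$ by (a) and the injectivity of $L(B)$. Since $V_k$ is invariant, it equals $V$, so $r_k=\dim V$ and $\delta_k=0$. From $k=m$ onwards, $\delta_k$ therefore decreases strictly until it reaches $0$, and then $W_k=V$. Summing gives $\dim V\le mD+D(D-1)/2$. ∎

From now on $K\ge3$, $d\ge K+2$, $r=K-1$, and $A$ is complex symmetric. Let $\Psi(A,c)$ be the coefficient vector of the polynomial $(AP)^r(Ax-c)$. It is homogeneous of degree $K$ in $(A,c)$. By (3), $G_\theta$ determines $\sum_i\Psi(\theta_i)$.

For distinct indices $a,b$ and a set $J$ containing neither, define the path sum

$$\pi_{ab;J}(A)=\sum_{(j_1,\dots,j_{|J|})\text{ ordering }J}A_{aj_1}A_{j_1j_2}\cdots A_{j_{|J|}b}.$$

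Write $p^J=\prod_{j\in J}p_j$. When $|J|=r$, this sum is the coefficient of $x_bp^J$ in component $a$ of $(AP)^r(Ax-c)$.

Let $\phi(A)$ list these coefficients over all unordered pairs $\{a,b\}$ and all $J$ of size $r$. It has $D\binom{d-2}r$ components and depends only on the $D=\binom d2$ off-diagonal entries. Let $m$ be the largest $k$ for which $\sum_{i\le k}\phi(A_i)$ has generically injective differential in those entries.

**Lemma 3** (Independent tangent spaces). *We have*

$$\binom{d-2}r-\frac{D-1}2\le m\le\binom{d-2}r,$$

*and the differential of $(\theta_1,\dots,\theta_m)\mapsto\sum_i\Psi(\theta_i)$ is generically injective.*

*Proof.* The upper bound is a dimension count.

For the lower bound, let the group generated by permutation matrices and invertible diagonal matrices act by $A\mapsto gAg^\top$. The matrix $\operatorname{diag}(t)$ multiplies $\pi_{ab;J}$ by $t_at_b\prod_{j\in J}t_j^2$. These weights are distinct, so every invariant subspace is spanned by coordinate vectors. Permutations act transitively on the coordinates. The action on the target of $\phi$ is therefore irreducible, and $\phi$ is equivariant.

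To apply Lemma 2(b) to $L(A)=d\phi_A$, we check injectivity at the all-ones matrix. For an off-diagonal perturbation $U$, let $U[S]$ be the sum of $U_{jl}$ over the unordered pairs in $S$. Counting orderings gives

$$d\pi_{ab;J}(U)=(r-1)!\,\big(U[J\cup\{a\}]+U[J\cup\{b\}]\big).$$

Suppose these all vanish. At least three indices lie outside $J$, so $U[S]=0$ whenever $|S|=K$. Subtracting two such equations gives $\sum_{j\in J}(U_{aj}-U_{bj})=0$ for every $r$-subset $J$ of the $d-2>r$ other indices. Hence $U_{aj}=U_{bj}$. All off-diagonal entries of $U$ are then equal, and so they are zero. The lower bound follows.

Now let $(U_i,z_i)_{i\le m}$ be perturbations of generic $(A_i,c_i)$ in the kernel of the differential.

*Off-diagonal entries.* Those of every $U_i$ vanish, by the definition of $m$.

*Diagonal entries.* Fix $b$. Take $a\ne b$ and a set $J'$ of size $r-1$ avoiding both. The coefficient of $x_bp_bp^{J'}$ in component $a$ is $A_{bb}\pi_{ab;J'}(A)$ plus a polynomial in the off-diagonal entries. Hence

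$$\sum_i(U_i)_{bb}\,\pi_{ab;J'}(A_i)=0\qquad\text{for all }a,J'.$$

These $r\binom{d-1}r\ge m$ path sums have distinct weights, so they are linearly independent polynomials. Their vectors of values at $m$ generic points are therefore independent, and $(U_i)_{bb}=0$.

*Linear terms.* It remains to treat $\sum_i(A_iP)^rz_i=0$. Let $L'(A)z$ list the coefficients of $p^J$ in $[(AP)^rz]_a$, for $|J|=r$ and $a\notin J$. With the action $z\mapsto gz$, these $d\binom{d-1}r$ coordinates have distinct weights $t_a\prod_{j\in J}t_j^2$. As before, the action is irreducible.

At the all-ones matrix the coordinates equal $(r-1)!\sum_{j\in J}z_j$, so $L'$ is injective there. Lemma 2(b) gives independence for at least

$$\binom{d-1}r-\frac{d-1}2=\binom{d-2}r+\binom{d-2}{r-1}-\frac{d-1}2\ge m$$

clients, using $\binom{d-2}{r-1}\ge d-2$. Thus every $z_i=0$. ∎

**Lemma 4** (Uniqueness). *Let $n\le m-1$. For almost every population $\theta$, any population $\theta'$ with $G_{\theta'}=G_\theta$ is a reordering of $\theta$.*

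*Proof.* Let $X$ be the Zariski closure of the image of $\Psi$. It is an irreducible cone. By Lemma 3 it has dimension $\ell$, and sums of $n+1$ of its points fill a set of dimension $(n+1)\ell$.

We next check the Gauss map. At a generic point, the tangent space is the image of $d\Psi$. Suppose these images coincide at $(A,c)$ and $(A',c')$, where all entries of $A$ and $A'$ are nonzero.

Fix $j$, and put $u=Ae_j$ and $\bar u=(u,-c_j)$. Define $u',\bar u'$ in the same way. The coefficients of $p_j^r$ in $\Psi(A,c)$ form the matrix

$$A_{jj}^{K-2}\,u\,\bar u^\top. \tag{5}$$

Every directional derivative $Z$ of (5) satisfies $y^\top Zz=0$ whenever $y^\top u=0$ and $\bar u^\top z=0$. The derivatives at $(A',c')$ must satisfy the same condition.

The radial derivative gives $(y^\top u')(\bar u'^\top z)=0$ for all such $y,z$. So $u'\parallel u$ or $\bar u'\parallel\bar u$, and in both cases $u'\parallel u$. Now differentiate in a direction that changes $u'$ by a vector $\dot u\nparallel u$. This gives $(y^\top\dot u)(\bar u'^\top z)=0$, so $\bar u'=\alpha_j\bar u$ for a scalar $\alpha_j$.

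Symmetry of $A$ and $A'$ forces all the $\alpha_j$ to be equal. Thus $(A',c')$ is proportional to $(A,c)$, and the Gauss map is generically injective.

By the Massarenti–Mella theorem, for generic $\theta$ the sum $\sum_i\Psi(\theta_i)$ determines its summands up to order. Finally, row $j$ of (5) is $A_{jj}^{K-1}\bar u^\top$, and one of its entries is $A_{jj}^K$. When $A_{jj}>0$, this row determines $A_{jj}$ and then $\bar u$. So $\Psi$ is injective on clients satisfying Assumption 1. ∎

### A.3 Completing the Proofs

**Proof of Theorem 1.** Take $n_0=m-1$. Lemma 3 gives $n_0\ge\binom{d-2}{K-1}-(D+1)/2$, and $(D+1)/2\le d^2/4$. For $K\ge4$, Lemma 3 also gives the asymptotic formula. For $K=3$ it is supplied by Lemma 5 below.

Let $\theta$ satisfy the conclusions of Lemmas 1 and 4, and let $\theta'$ produce the same first $t_0+N$ models. By (2), the two runs have the same $p_t$ and $\tilde g_t$ for $t<t_0+N$. Lemma 1 gives $G_{\theta'}=G_\theta$, and Lemma 4 finishes the proof. ∎

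**Proof of Theorem 2.** With RMSProp, the run depends on $\theta$ only through $G_\theta$.

(a) Fix the $A_i$. The vectors $c_i$ enter (3) only through $G_\theta(0,\cdot)$. This is a linear map from $\mathbb R^{nd}$ to a space of dimension $dM$, so it has a nonzero kernel when $n>M$.

(b) For $K\le2$, (3) depends only on $\sum_i\theta_i$ and $\sum_i\theta_i\otimes\theta_i$. Both are preserved by $\theta_i\mapsto\sum_lQ_{il}\theta_l$ when $Q$ is orthogonal and $Q\mathbf 1=\mathbf 1$. If $n\ge3$ and the clients are not all equal, some one-parameter group of such rotations moves $\theta$. Small rotations preserve positive definiteness.

(c) The local step is $y\mapsto y-\gamma_t(A_iy-c_i)-b_t$, where the scalar $\gamma_t$ and the vector $b_t$ are common to all clients. The averaged model depends on the $c_i$ only through $\sum_i\sum_{k<K}(I-\gamma_tA_i)^kc_i$. For constant $\gamma_t$, this fixes at most $d$ linear functions of $nd$ unknowns. In general it is determined by the $Kd$ entries of the vectors $\sum_iA_i^kc_i$, $k<K$.

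(d) The map $\theta\mapsto(x_1,\dots,x_T)$ is analytic on each $\Omega_\sigma$. If $dT<n\ell$, the constant rank theorem gives an open set on which its fibres have positive dimension. ∎

**Proof of Corollary 1.** Stack the Jacobians of $\theta'\mapsto G_{\theta'}(x_t,p_t)$ at $\theta'=\theta$, for $t<T$. By analyticity on $v_0>0$, the stack has the same rank $\varrho_T$ for almost every $(\theta,x_0,v_0)$. Lemmas 1 and 3 give $\varrho_N=n\ell$.

Suppose $\varrho_{T+1}=\varrho_T$. Then, almost everywhere, the rows from round $T$ lie in the span of those from the preceding $T$ rounds. The one-round map on $(\theta,x,v)$ is analytic, and its Jacobian determinant tends to $\beta^d\neq0$ as $\theta\to0$. It therefore pulls null sets back to null sets. The same span relation then holds at every later round, so the rank never increases again.

Hence $\varrho_T$ increases strictly until it equals $n\ell$, which it does by $T=n\ell$. A map with injective differential is locally injective. ∎

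**Proof of Theorem 3.** The polynomial in step 1 is affine in $x$ and has degree less than $K$ in each of $\sigma,\tau$. The queries therefore determine it. By (3), the coefficient of $\tau^{k+1}$ in $G_\theta(x,\tau e_j)$ is a known nonzero multiple of $B_kx-b_k$. Since $2h-1\le K-2$, both $H_0$ and $H_1$ are available.

Let $O_*$ have columns $(u_i;a_iu_i;\dots;a_i^{h-1}u_i)$. Then

$$H_0=O_*O_*^\top,\qquad H_1=O_*\operatorname{diag}(a_i)\,O_*^\top,\qquad (b_0;\dots;b_{h-1})=O_*\big((c_i)_j\big)_i.$$

Almost surely the $a_i$ are positive and distinct, and the entries $(A_i)_{1j}$ are distinct.

Almost surely $O_*$ also has rank $n$. Its minors are polynomials in the features, so one example suffices. Choose a basis of $\mathbb R^d$ whose vectors all have $j$th entry $1$, and assign each basis vector to at most $h$ clients. Give each client a single nonzero feature vector, proportional to its basis vector, so that the $a_i$ are distinct. Independence follows from the Vandermonde determinant.

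It follows that $O_*=FQ_*$ for an orthogonal $Q_*$, and that the matrix in step 3 equals $Q_*\operatorname{diag}(a_i)Q_*^\top$. Its eigenvalues are simple, so $O=O_*$ up to column order and signs. Row $j$ of $O_*$ is $(a_i)_i>0$, which fixes the signs. Step 4 and the final matching are then exact.

In the sampled setting, each minibatch is independent of the current local iterate. The expected iterates therefore obey (1), and the inverse step has mean $G_\theta(x,p)$. It takes finitely many values, so an average of $R$ repetitions has error $O_{\mathbb P}(R^{-1/2})$.

Run the algorithm with symmetrised $H_0,H_1$, the top $n$ eigenpairs of $H_0$, least squares in step 4, and nearest-value matching. The rank and distinctness conditions above make the output a smooth function of the query values near their exact values. The error bound follows. ∎

## Appendix B: Three Local Steps

For $K=3$, the two bounds in Lemma 3 differ asymptotically by a factor of two. We close this gap by splitting $d\phi$ into blocks with smaller domains.

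**Lemma 5** (The case $K=3$). *For $K=3$, we have $m=(1+o(1))\,d^2/2$.*

*Proof.* Only the lower bound is needed. Fix an integer $q\ge4$, put $s=\lfloor d/q\rfloor$, and let $d\to\infty$. Implied constants may depend on $q$. We call the off-diagonal entries *edges*.

*Step 1: splitting.* Label $qs$ of the indices by $\{1,\dots,s\}\times\mathbb Z_q$, and call the first label the *class*. In the Jacobian $d\phi_A$, keep only the columns for edges between different classes. Keep only the rows for coordinates

$$\pi_{ab;\{j,l\}}=A_{aj}A_{jl}A_{lb}+A_{al}A_{lj}A_{jb}$$

whose indices lie in four different classes.

Restrict $A$ to be invariant under translation by $\mathbb Z_q$. Translation acts freely on the kept rows and columns. The Fourier transform therefore splits the submatrix into $q$ blocks, each with $N'$ rows and $D'$ columns, where

$$D'=q\binom s2\sim\frac{d^2}{2q},\qquad \frac{N'}{D'}=q^2\binom{s-2}2\sim\frac{d^2}2.$$

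Let $L(A)$ be one block. Its rows and columns are indexed by translation orbits. Each row contains the five partial derivatives of a path sum, multiplied by roots of unity, and so contains six monomials in total. By symmetry, every column contains $\kappa=6N'/D'=\Theta(s^2)$ monomials.

*Step 2: second moments.* Draw the variable of each edge orbit independently and uniformly from the unit circle. The three edge orbits of a path through four classes determine that path up to translation. So the monomials in any one column are distinct, and $\mathbb E\,LL^*=6I$.

Consider the diagonal entry of $L^*L$ for the edge $jl$. It equals $\kappa$ plus $O(s^2)$ terms $2\operatorname{Re}(\zeta_a\bar\zeta_b)$, where $\zeta_a=A_{aj}\bar A_{al}$. These terms are centred and uncorrelated, so the variance is $O(s^2)$.

For the off-diagonal entries, fix a column.

- There are $O(s)$ columns sharing exactly one class with it. Each has $O(s)$ rows in common with it.
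- There are $O(s^2)$ columns sharing no class. Each has $O(1)$ rows in common with it.
- Other columns with the same two classes have no row in common with it.

All entries of $L$ have modulus at most $2$. Therefore

$$\mathbb E\,\|L^*L-\kappa I\|_F^2=O(D's^3). \tag{6}$$

Let $V_*$ be any fixed subspace, with orthogonal projector $\Pi$. Let $e$ be the generic dimension of $Z=L^{-1}(V_*)$, which is also its almost sure dimension. With $\Pi_Z$ the projector onto $Z$,

$$\|\Pi L\|_F^2\ge\|L\Pi_Z\|_F^2\ge\kappa e-\sqrt e\,\|L^*L-\kappa I\|_F.$$

The left side has expectation $6\dim V_*$. Using (6) and $e\le D'$, we obtain

$$\dim V_*\ge\frac{N'}{D'}\Big(e-O\big(D'/\sqrt s\big)\Big). \tag{7}$$

*Step 3: each block has nearly full rank.* Put $k_0=\lfloor(1-3/q)d^2/2\rfloor$, and apply Lemma 2 to the block $L$. Its increments $\delta_k$ are non-increasing integers in $[0,D']$. Hence $\delta_k=\delta_{k+1}$ for some $k\in[k_0,k_0+D']$. For large $d$, this $k$ is at most $(1-1/q)N'/D'$.

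By Lemma 2(a), the subspace $V_*=V_k$ has $e=D'-\delta_k$ and

$$\dim V_*=r_k-k\delta_k\le ke\le\Big(1-\frac1q\Big)\frac{N'}{D'}\,e.$$

Comparing with (7) gives $e=O(D'/\sqrt s)$. All increments up to $k_0$ are thus $(1-o(1))D'$.

A generic tuple of $k_0$ invariant matrices attains the generic rank in all $q$ blocks at once. Deleting rows and columns, or specialising the matrices, cannot increase rank. Since $qD'\sim D$, the full family $d\phi$ satisfies

$$r_{k_0}\ge k_0D-o(d^4). \tag{8}$$

*Step 4: from nearly full rank to full rank.* Suppose $m<k_0$. For large $d$ we have $k_0\le D$, so Lemma 2(b), applied to the full family, gives

$$k_0D-r_{k_0}\ge1+2+\dots+(k_0-m)\ge\tfrac12(k_0-m)^2.$$

By (8), $k_0-m=o(d^2)$. In all cases, $\liminf 2m/d^2\ge1-3/q$. Since $q$ was arbitrary, the lemma follows. ∎
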